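# Denoising for Nonlinear Sensing: Sharp Measurement Thresholds with Diffusion Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models serve as priors for recovering signals from quantized, phaseless, and other nonlinear measurements. For general priors, existing guarantees require exact posterior sampling or the solution of a nonconvex program, whereas a trained model supplies only a denoiser. We determine how many measurements are needed when the prior is accessed through its denoiser. For every single-index channel with Gaussian sensing vectors, the worst-case threshold over priors of log-covering number $k$ is $(2+o(1))C_\star k$, where $C_\star$ is given by a one-dimensional formula. Above the threshold, a constant number of gradient and denoising steps suffices, even with an $L^2$-accurate denoiser. Below it, every algorithm needs $e^{\Omega(k)}$ denoiser calls. For phase retrieval without a warm start, $C_\star$ is infinite and a nearly linear number of measurements in the ambient dimension $d$ is necessary. When $\sqrt{d\log d}\ll k\ll d$, the threshold is exactly $d/2$.

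## 1 Introduction

Learned denoisers and diffusion models are widely used as priors in nonlinear inverse problems [1, 2]. A standard model for these problems has a unit signal $x\sim\mu$ in $\mathbb R^d$ and observations

$$y_i\sim \mathsf P(\cdot\mid\langle a_i,x\rangle),\qquad a_i\sim\mathcal N(0,I_d),\qquad i=1,\dots,m. \tag{1}$$

The channel $\mathsf P$ may return the sign of its input (one-bit sensing), its magnitude (phase retrieval), or a random label (logistic regression).

Statistically, the relevant quantity is the logarithm $k$ of an approximate covering number of $\mu$. Posterior sampling recovers $x$ from $O(k)$ linear measurements [3], and a corresponding result holds for one-bit measurements [4]. Phase retrieval has similar guarantees, provided a nonconvex program over the signal set can be solved [5].

The computational picture is less complete. Posterior sampling with a diffusion prior is intractable in general [6]. Efficient methods are known under additional structure, such as local log-concavity [7], sparsity [8], convex or union-of-subspaces supports [9], and generators with random weights [10]. The last of these results shows that a generative prior can remove the quadratic sample barrier of sparse phase retrieval. It leaves open whether learned priors do so in general.

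We therefore ask: *For which channels does a denoiser permit efficient recovery from $O(k)$ measurements, and exactly how many measurements are needed?*

The answer is governed by a scalar function $J(\rho)$. It measures what one observation reveals about the residual of an estimate whose correlation with $x$ is $\rho$.

**Contributions.** First, we give an algorithm that alternates gradient steps with denoising. Suppose that most of $\mu$ is covered by $e^k$ balls of radius $\eta$. The algorithm raises the correlation with $x$ from $\alpha\ge0$ to $\beta$ using $(2+\varepsilon)C_\star k$ measurements, where

$$C_\star=\max_{\alpha\le\rho\le\beta}\ \frac{1-\rho^2}{(1-\rho^2-\eta^2)\,J(\rho)} .$$

It makes a constant number of denoiser calls and needs only $L^2$ accuracy.

Second, we prove that the constant $2C_\star$ is optimal for every channel. The lower bound applies to all algorithms making $e^{o(k)}$ adaptive queries, even with unlimited computation and an exponentially accurate denoiser.

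Third, we show that when $J(0)=0$ and no warm start is available, the threshold scales with the ambient dimension. For phase retrieval it is $d/2$ whenever $\sqrt{d\log d}\ll k\ll d$, and it is $\Omega(d/\log^2d)$ already for $k\gg\log^2d$. Table 1 summarizes the comparison.

**Table 1.** Scope of the guarantees at fixed accuracy.

| Work | Channel | Prior | Access to the prior | Measurements |
|---|---|---|---|---|
| [3] | Linear | Arbitrary | Posterior sampling | $O(k)$ |
| [4] | One-bit | Arbitrary | Posterior sampling | $O(k)$ |
| [5] | Phaseless | Lipschitz generator | Global optimization | $O(k)$ |
| [10] | Phaseless | Random ReLU generator | Network weights | Nearly linear in latent dimension |
| **Theorems 1, 2** | Any with $C_\star<\infty$ | Arbitrary | Learned denoiser | $(2+o(1))C_\star k$, optimal |
| **Theorems 3, 4** | Phaseless | Arbitrary | Learned denoiser | $(\tfrac12+o(1))d$, optimal for $k\gg\sqrt{d\log d}$ |

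**Limitations.** The results are asymptotic, with a known channel, Gaussian sensing vectors, and a fixed target accuracy. The thresholds are worst-case over priors. The lower bounds concern black-box access with exponentially small error, so they do not cover algorithms that inspect network weights or evaluate the denoiser to infinite precision.

## 2 Preliminaries

**Measurement model.** The channel is a fixed Markov kernel from $\mathbb R$ to a standard Borel space. It is *even* if $\mathsf P(\cdot\mid s)=\mathsf P(\cdot\mid -s)$. Given $x$, the pairs $(a_i,y_i)$ are independent. All limits are taken as $d\to\infty$ with

$$\log d\ll k\ll d .$$

We fix $\eta\ge0$ and $0\le\alpha<\beta<\sqrt{1-\eta^2}$. The goal is a unit vector $\widehat x$ with $\langle\widehat x,x\rangle\ge\beta$.

**Stein denoising.** Let $\xi\sim\mathcal N(0,I_d)$. Since $\mu$ is supported on the unit sphere, its posterior-mean denoiser is

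$$\pi_\sigma(z)=\mathbb E[x\mid x+\sigma\xi=z]=\frac{\int q\,e^{\langle z,q\rangle/\sigma^2}\mu(dq)}{\int e^{\langle z,q\rangle/\sigma^2}\mu(dq)}. \tag{2}$$

An algorithm knows the channel and $d,k,\eta,\alpha,\beta$. It accesses $\mu$ only by evaluating a learned denoiser $D_\sigma(z)$ at pairs $(z,\sigma)$ of its choice.

**Assumption 1 (Approximate covering number [3]).** Some union of at most $e^k$ closed balls of radius $\eta$ has $\mu$-measure $1-o(1)$.

**Assumption 2 (Denoiser accuracy).** $\sup_{\sigma>0}\mathbb E\|D_\sigma(x+\sigma\xi)-\pi_\sigma(x+\sigma\xi)\|^2\to0$.

**Assumption 3 (Optional warm start).** If $\alpha>0$, the algorithm receives a unit vector $u$ with $\mathbb P(\langle u,x\rangle\ge\alpha)\to1$. Given $x$, this vector is independent of the measurements. If $\alpha=0$, no such vector is supplied.

**The scalar experiment.** For $|\rho|<1$, let $W,G$ be independent standard Gaussians, let $S=\rho W+\sqrt{1-\rho^2}\,G$, and let $Y\sim\mathsf P(\cdot\mid S)$. Define

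$$f_\rho(Y,W)=\mathbb E[G\mid Y,W],\qquad J(\rho)=\mathbb E f_\rho(Y,W)^2,\qquad C(\rho)=\frac{1-\rho^2}{(1-\rho^2-\eta^2)J(\rho)} .$$

Thus $C_\star=\max_{[\alpha,\beta]}C\in[1,\infty]$, and the maximum is attained by the following lemma.

**Lemma 1.** For every channel, $J$ is continuous on $(-1,1)$.

Let $H_j$ be the orthonormal Hermite polynomials. We also write $\zeta_j(Y)=\mathbb E[H_j(S)\mid Y]$ and $\lambda_j^2=\mathbb E\zeta_j(Y)^2\le1$. In particular, $J(0)=\lambda_1^2$.

## 3 Calibrated Gradient Denoising

Suppose that $C_\star<\infty$, and fix a slack $\omega\in(0,1/2)$. By Lemma 1, we can choose $\beta_+\in(\beta,\sqrt{1-\eta^2})$ so that $C\le(1+\omega)C_\star$ on $[\alpha,\beta_+]$. Set

$$b=1-\beta_+^2-\eta^2,\qquad T=\Big\lceil\frac{64}{b^2\omega^3}\Big\rceil,\qquad \Delta=\frac{4k}{bT}\le\omega k .$$

**Gradient step.** Let $u$ be a unit vector and let $r\in[\alpha,\beta_+]$ be an estimate of $\langle u,x\rangle$. The routine $\mathrm{Step}(u,r)$ takes

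$$n=\big\lceil(1+\omega)\Delta(1-r^2)/J(r)\big\rceil \tag{3}$$

fresh measurements and computes $F_i=f_r(y_i,\langle a_i,u\rangle)$. With a fresh standard Gaussian vector $\xi$, it returns

$$V=ru+\frac{\sqrt{1-r^2}}{nJ(r)}\sum_{i=1}^nF_i\,(I-uu^\top)a_i+\sqrt{(\Delta^{-1}-s^2)_+}\;\xi,\qquad s^2=\frac{(1-r^2)\sum_iF_i^2}{n^2J(r)^2}. \tag{4}$$

The sum is a tangential gradient of the Gaussian-smoothed log-likelihood. The step size and added noise are calibrated so that $V$ resembles $x+\mathcal N(0,I/\Delta)$.

**Initialization.** If $\alpha=0$, draw $u_0$ uniformly from the sphere and set $r_0=0$. If $\alpha>0$, fix $j\ge1$ with $\lambda_j>0$. Such an index exists, since otherwise $Y$ is independent of $S$ and $J\equiv0$. Using $n_0=\lceil\omega k\rceil$ measurements, set

$$u_0=u,\qquad r_0=\max\Big\{\alpha^j,\ \frac1{n_0\lambda_j^2}\sum_{i=1}^{n_0}\zeta_j(y_i)H_j(\langle a_i,u\rangle)\Big\}^{1/j}. \tag{5}$$

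**Algorithm 1 (Calibrated Gradient Denoising).**

1. Initialize $(u_0,r_0)$. If $r_0\ge\beta_+$, return $u_0$.
2. Compute a validation vector $V_0=\mathrm{Step}(u_0,r_0)$, and set $z_0=0$.
3. For $t=1,\dots,T$:
   - Compute $V_t=\mathrm{Step}(u_{t-1},r_{t-1})$ and $z_t=z_{t-1}+\Delta V_t$.
   - Draw $U_t\sim\mathrm{Unif}(0,1)$ and $\xi_t\sim\mathcal N(0,I)$. Set $\gamma_t=(t-1+U_t)\Delta$ and $\widetilde z_t=z_{t-1}+U_t\Delta V_t+\sqrt{U_t(1-U_t)\Delta}\,\xi_t$.
   - Denoise: $\widehat x_t=D_{1/\sqrt{\gamma_t}}(\widetilde z_t/\gamma_t)$. Let $\bar u_t=\widehat x_t/\|\widehat x_t\|$, or a fixed unit vector if $\widehat x_t=0$.
   - If $\langle V_0,\bar u_t\rangle>r_{t-1}$, set $(u_t,r_t)=(\bar u_t,\langle V_0,\bar u_t\rangle)$. Otherwise keep the previous pair.
   - If $r_t\ge\beta_+$, return $u_t$.

If the rounds or the measurements run out, the algorithm returns its current direction.

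**Comparison with related methods.** Applying the denoiser after a gradient step, at decreasing noise levels, lets it act as an approximate projection. This scheme is analyzed in [11] for convex sets and manifolds and in [9] for linear measurements, and Algorithm 1 uses the same order of operations. Up to scaling, $f_r$ is the output function of generalized approximate message passing (GAMP) [12]. Supplying a denoiser with effectively Gaussian inputs is the principle behind D-AMP [13]. We obtain Gaussianity from fresh measurements, so neither a denoiser Jacobian nor a Lipschitz assumption is needed.

## 4 Recovery Analysis: General Channels

This section bounds the number of measurements used by Algorithm 1. Its proofs are in Appendix B. The first lemma shows that an event which is rare for a Gaussian observation of $x$ is also rare for the output of a gradient step.

**Lemma 2 (A gradient step simulates a Gaussian observation).** For all $K,\delta>0$ there is $K'<\infty$ such that the following holds for large $d$. If $x,u$ are unit vectors, $r\in[\alpha,\beta_+]$, and $|\langle u,x\rangle-r|\le K/\sqrt k$, then for every Borel set $A$,

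$$\mathbb P\big(\mathrm{Step}(u,r)\in A\mid x\big)\le\delta+K'\,\mathcal N(x,I/\Delta)(A).$$

For an arbitrary prior, the denoiser need not be close to a projection at a given noise level. The next lemma instead controls its error accumulated over all levels.

**Lemma 3 (Cumulative denoising error).** Let Assumption 1 hold. Let $z(\gamma)=\gamma x+B_\gamma$ for an independent Brownian motion $B$, and define

$$e(\gamma)=\big\|x-\pi_{1/\sqrt\gamma}\big(z(\gamma)/\gamma\big)\big\|^2 .$$

For every deterministic $\Gamma=O(k)$,

$$\int_0^\Gamma\big(e(\gamma)-\eta^2\big)\,d\gamma\le2k+o_{\mathbb P}(k).$$

A round at correlation $r$ uses about $\Delta(1-r^2)/J(r)$ measurements. It also spends at least about $\Delta(1-r^2-\eta^2)$ of the budget $2k$. The ratio of these two quantities is $C(r)$, which leads to the following bound.

**Theorem 1 (Recovery above the threshold).** Let Assumptions 1–3 hold and let $C_\star<\infty$. For every $\varepsilon>0$ there is $\omega>0$ such that Algorithm 1, given $m\ge(2+\varepsilon)C_\star k$ measurements, satisfies

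$$\liminf_{d\to\infty}\mathbb P\big(\langle\widehat x,x\rangle\ge\beta\big)\ge1-\varepsilon .$$

It uses $O(1)$ denoiser calls, $O(kd)$ arithmetic operations, and $O(k)$ evaluations of scalar functions determined by the channel.

**Comparison with prior recovery theory.** Theorem 1 attains the covering-number scaling of [3, 4] without posterior sampling. In contrast to [7, 8, 9], it allows nonlinear channels and places no geometric condition on the prior.

## 5 Lower Bound Analysis: General Channels

We next show that the constant in Theorem 1 cannot be improved. The proofs are in Appendix C.

**Random codebooks.** Let $d/3\le p\le d$ and $N=\lfloor e^k\rfloor$. Draw $q_1,\dots,q_N$ independently and uniformly from the unit sphere of $\mathbb R^p$. By (2), the denoiser of the uniform distribution on these points is a reparametrization of

$$M(\theta)=\frac{\sum_jq_je^{\langle\theta,q_j\rangle}}{\sum_je^{\langle\theta,q_j\rangle}} .$$

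Fix $\delta\in(0,1/3)$ and put $h=e^{-\delta k/2}$. Let $[\theta]$ be the rounding of $\theta$ to $h\mathbb Z^p$. Attach to each grid point an independent vector $\chi_{[\theta]}$, uniform on $[-h,h]^p$, and set

$$\widetilde M(\theta)=M([\theta])+\chi_{[\theta]} .$$

The Jacobian of $M$ is the covariance of a random unit vector, so $M$ is $1$-Lipschitz. Hence, for large $d$,

$$\sup_\theta\|\widetilde M(\theta)-M(\theta)\|\le2h\sqrt p\le e^{-\delta k/4}. \tag{6}$$

By exchangeability, we may assume that the signal $x$ is generated from $q_1$. The map $M$ is a soft projection onto the codebook, and it depends appreciably on $q_1$ only when the query is well aligned with $q_1$.

**Lemma 4 (The denoiser hides the signal).** Let $\tau=\sqrt{2(1-3\delta)k/p}$. Let $\mathcal D$ denote the data, and let $\mathcal E$ be an event of probability $1-o(1)$. Assume that $(q_1,x,\mathcal D,\mathcal E)$ is independent of $(q_2,\dots,q_N,\chi)$, and that

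$$\mathbb P\big(\mathcal E,\ |\langle v(\mathcal D),q_1\rangle|\ge\tau\big)\le\psi \tag{7}$$

for every measurable $v$ with values in the unit ball. Consider an algorithm that sees $\mathcal D$ and makes $Q$ queries to $\widetilde M$, where $Q(\psi+e^{-\delta k/4})\to0$. Its output can be coupled to agree, with probability $1-o(1)$, with that of a randomized algorithm that sees only $\mathcal D$.

The lower bound thus reduces to bounding the correlation that the data alone can produce.

**Theorem 2 (Hardness below the threshold).** For every channel and every $0<C'<C_\star$, there is $c>0$ with the following property. For any algorithm using $m\le2C'k$ measurements and at most $e^{ck}$ denoiser calls, there is a sequence of instances satisfying Assumptions 1–3 on which

$$\sup_{z,\sigma}\|D_\sigma(z)-\pi_\sigma(z)\|\le e^{-ck}\qquad\text{and}\qquad\mathbb P\big(|\langle\widehat x,x\rangle|\ge\beta\big)\to0 .$$

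**Examples.** Take $\eta=0$, and let $\varphi,\Phi$ be the standard Gaussian density and distribution function. For one-bit measurements,

$$J(\rho)=\mathbb E\frac{\varphi(Z)^2}{\Phi(Z)\Phi(-Z)},\qquad Z\sim\mathcal N\Big(0,\frac{\rho^2}{1-\rho^2}\Big).$$

Here $J(0)=2/\pi$, so the threshold for obtaining any positive correlation is $\pi k$. As $\rho\to1$, the ratio $J(\rho)/\sqrt{1-\rho^2}$ tends to a constant close to $0.72$. A small angular error $\theta$ therefore costs about $2.8\,k/\theta$ measurements.

For phase retrieval, where $Y=|S|$,

$$f_\rho(Y,W)=\frac{Y\tanh\big(\rho WY/(1-\rho^2)\big)-\rho W}{\sqrt{1-\rho^2}} . \tag{8}$$

Thus $J>0$ on $(0,1)$, and $J(\rho)\sim2\rho^2$ as $\rho\to0$. With a warm start of small correlation $\alpha$, the threshold is asymptotic to $k/\alpha^2$.

**Comparison with prior lower bounds.** The lower bounds of [3, 4] are information-theoretic. Those of [14] concern first-order methods and product priors. The constant $2/J(0)$ appears in [15] as the large-section threshold of GAMP for sparse superposition codes. Theorem 2 applies to every algorithm that accesses the prior through denoiser calls.

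## 6 Threshold Analysis: Phase Retrieval Setting

We finally consider channels with $J(0)=0$ and no warm start. These are the channels of generative exponent at least two [16], and they include all even channels. Theorem 2 already shows that $O(k)$ measurements do not suffice. The next theorem shows that almost no compression is possible. The proofs are in Appendix D.

**Theorem 3 (Ambient-dimension lower bound).** Let $\alpha=0$, $J(0)=0$, and $\varepsilon\in(0,1)$. There is $c>0$ with the following property. Suppose that an algorithm uses $m$ measurements and $Q$ denoiser calls, and that one of the following holds:

- **(a)** $k\gg\sqrt{d\log d}$, $\;m\le(1-\varepsilon)d/4$, and $Q\le e^{ck^2/d}$.
- **(b)** The channel is even, $k\gg\sqrt{d\log d}$, $\;m\le(1-\varepsilon)d/2$, and $Q\le e^{ck^2/d}$.
- **(c)** The channel is even, $k\gg\log^2d$, $\;m\le cd/\log^2d$, and $Q\le e^{ck/\log d}$.

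Then there are priors supported on at most $e^k$ points, with denoisers uniformly accurate to $e^{-ck}$, for which $\langle\widehat x,x\rangle\to0$ in probability.

In each case the permitted number of calls is superpolynomial in $d$. The obstruction is computational, since one noiseless magnitude almost surely identifies the signal within the codebook. Part (b) is tight.

**Theorem 4 (Recovery above $d/2$).** Let $y_i=|\langle a_i,x\rangle|$, and let Assumptions 1 and 2 hold. For every $\varepsilon>0$, a polynomial-time algorithm using $m\ge(1+\varepsilon)d/2$ measurements and $O(1)$ denoiser calls satisfies

$$\liminf_{d\to\infty}\mathbb P\big(|\langle\widehat x,x\rangle|\ge\beta\big)\ge1-\varepsilon .$$

**Comparison with prior phase retrieval theory.** Mondelli and Montanari [17] identified $d/2$ as the threshold for obtaining any positive correlation with an unstructured real signal. Theorems 3 and 4 show that a black-box prior cannot lower this threshold in the worst case, although it makes accurate recovery possible immediately above it.

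Sparse signals can be recovered efficiently from a number of measurements quadratic in the sparsity, up to logarithms [18]. Part (c) excludes every bound of the form $\mathrm{poly}(k,\log d)$ for general priors. Our lower bounds also hold when exact projections onto the support are available, so the initialization assumptions of projection-based methods such as [19] cannot be removed in general.

## 7 Conclusion

We determined the worst-case number of single-index measurements needed for recovery with a black-box diffusion prior. When $J$ is positive between the initial and target correlations, the threshold is $2C_\star k$, and a constant number of gradient and denoising steps attains it. For phase retrieval without a warm start, the threshold is set by the ambient dimension.

## A Related Works

**Structured single-index models.** Projecting a linear statistic onto the signal set gives error of order $\sqrt{k/m}$ when the labels correlate with $\langle a_i,x\rangle$ [20]. This approach requires an exact projection and does not adapt the statistic to the current estimate. Sharp asymptotics for general channels are known for product priors with $m$ proportional to $d$ [21].

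**Technical precedents.** Identity (9) below is the pointwise form of Duncan's relation between information and estimation [22]. The second-moment calculation in Appendix D follows the approach of [17], with a tail bound strong enough to handle many queries. Lemma 5(i) is the classical comparison of spherical and Gaussian marginals [23]. Lemma 6 uses the decomposition of [24].

## B Recovery Analysis for General Channels

### B.1 Proof of Lemma 2

On $[\alpha,\beta_+]$, both $J(r)$ and $1-r^2$ are bounded away from zero, so $n\asymp\Delta\asymp k$. Put $\rho=\langle u,x\rangle$ and $u^\perp=(x-\rho u)/\sqrt{1-\rho^2}$. Decompose

$$a_i=W_iu+G_iu^\perp+N_i,\qquad S_i=\langle a_i,x\rangle .$$

The vectors $N_i$ are standard Gaussian on $\{u,x\}^\perp$ and independent of all the triples $(S_i,W_i,y_i)$. These triples follow the scalar experiment with parameter $\rho$.

Suppose first that the triples follow the experiment with parameter $r$. Jensen's inequality gives $\mathbb EF_i^4\le3$. By Chebyshev's inequality, outside an event of probability $O(K_1^{-2})$,

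$$\Big|\frac1n\sum_iF_i^2-J(r)\Big|\le\frac{K_1}{\sqrt n},\qquad\Big|\frac1n\sum_iF_i\frac{S_i-rW_i}{\sqrt{1-r^2}}-J(r)\Big|\le\frac{K_1}{\sqrt n},\qquad\Big|\frac1n\sum_iF_iW_i\Big|\le K_1 .$$

The likelihood ratio between the two experiments is a product of ratios of bivariate Gaussian densities. Its second moment is $(1+O((\rho-r)^2))^n=O(1)$. By Cauchy–Schwarz, for $K_1$ large the three bounds hold under parameter $\rho$ with probability at least $1-\delta/2$. Since $G_i=(S_i-\rho W_i)/\sqrt{1-\rho^2}$, they imply

$$\frac1n\sum_iF_iG_i=J(r)+O(k^{-1/2}),\qquad \Delta s^2=\frac{1+o(1)}{1+\omega}.$$

Condition on triples satisfying these bounds. By (4), $V$ is Gaussian with mean

$$ru+\sqrt{1-r^2}\;\frac{\sum_iF_iG_i}{nJ(r)}\,u^\perp .$$

This mean lies in $\mathrm{span}(u,x)$, within distance $O(k^{-1/2})$ of $x$. The covariance of $V$ is $\Delta^{-1}I$ on $\{u,x\}^\perp$ and $(\Delta^{-1}-s^2)I$ on $\mathrm{span}(u,x)$.

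Hence $\sqrt\Delta(V-x)$ differs from a standard Gaussian only in an independent two-dimensional component. That component has bounded mean and covariance between $(\omega/2)I_2$ and $I_2$. It lies in a fixed disc with probability at least $1-\delta/2$. On this disc, its density is at most a constant $K'$ times the standard Gaussian density. ∎

### B.2 Proof of Lemma 3

Write $\bar x_\gamma=\pi_{1/\sqrt\gamma}(z(\gamma)/\gamma)$, and define

$$L_\gamma=\log\int e^{\langle q,z(\gamma)\rangle-\gamma/2}\mu(dq),\qquad \ell(q)=\langle q,z(\Gamma)\rangle-\tfrac\Gamma2\|q\|^2 .$$

Itô's formula gives $dL_\gamma=\langle\bar x_\gamma,dz\rangle-\frac12\|\bar x_\gamma\|^2d\gamma$. Substituting $dz=x\,d\gamma+dB$ yields

$$\ell(x)-L_\Gamma=\frac12\int_0^\Gamma e(\gamma)\,d\gamma+\int_0^\Gamma\langle x-\bar x_\gamma,dB_\gamma\rangle . \tag{9}$$

The stochastic integral has variance at most $4\Gamma$, so it is $O_{\mathbb P}(\sqrt k)$.

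Let $x^{(j)}$ be the centers in Assumption 1. The law of $z(\Gamma)$ has density $e^{L_\Gamma}$ with respect to $\mathcal N(0,\Gamma I)$. Therefore

$$\mathbb E\sum_je^{\ell(x^{(j)})-L_\Gamma}\le e^k .$$

By Markov's inequality, $\max_j\ell(x^{(j)})-L_\Gamma\le k+\sqrt k$ with probability $1-o(1)$.

With probability $1-o(1)$, the center $x^{(j)}$ nearest to $x$ is within distance $\eta$. In that case

$$\ell(x)-\ell(x^{(j)})=\tfrac\Gamma2\|x-x^{(j)}\|^2+\langle x-x^{(j)},B_\Gamma\rangle\le\tfrac\Gamma2\eta^2+O_{\mathbb P}(\sqrt k).$$

Adding the last two bounds and using (9) proves the claim. ∎

### B.3 Proof of Theorem 1

We run the algorithm with an unlimited supply of measurements and bound the number it uses.

**Step 1: Initialization.** We claim that $r_0-\langle u_0,x\rangle=O_{\mathbb P}(k^{-1/2})$. For $\alpha=0$, this holds because $\langle u_0,x\rangle=O_{\mathbb P}(d^{-1/2})$.

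For $\alpha>0$, we use the identity $\mathbb E[H_j(W)\mid S]=\rho^jH_j(S)$. It shows that the summands in (5) have conditional mean $\lambda_j^2\langle u,x\rangle^j$, and their variance is at most $\mathbb EH_j(S)^4$. The claim follows because $s\mapsto s^{1/j}$ is Lipschitz on $[\alpha^j,\infty)$.

**Step 2: Comparison with Gaussian observations.** For the analysis, continue the process after the algorithm stops. Draw the remaining $V_t$ independently from $\mathcal N(x,I/\Delta)$, and define $z_t,\widehat x_t,\bar u_t$ as before.

Join $z_{t-1}$ to $z_t$ by an independent Brownian bridge on $[(t-1)\Delta,t\Delta]$, and call the resulting path $z(\gamma)$. We may realize $\widetilde z_t$ as $z(\gamma_t)$, with $U_t$ drawn after the bridge.

Let $\mathcal H_t$ consist of $x$, the vectors $V_0,\dots,V_t$, and the bridges and uniform variables of the first $t$ rounds. Put $\mathcal H_{-1}=x$. Let $\mathbb P_0$ be the law under which all $V_t$ are independent $\mathcal N(x,I/\Delta)$ vectors given $x$. Under $\mathbb P_0$, the path $z$ is the process of Lemma 3.

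We show by induction that the true law of $\mathcal H_t$ is *contiguous* to its $\mathbb P_0$-law. This means that events of vanishing $\mathbb P_0$-probability have vanishing $\mathbb P$-probability. Contiguity preserves both $o_{\mathbb P}$ and $O_{\mathbb P}$ bounds, and it is trivial for $t=-1$.

Assume it holds for $t-1$. Under $\mathbb P_0$, each $\bar u_s$ is independent of $V_0-x$. Hence, under both laws,

$$\langle V_0-x,\bar u_s\rangle=O_{\mathbb P}(k^{-1/2}),\qquad 1\le s\le t-1. \tag{10}$$

By (10) and Step 1, the pair $(u,r)$ used to compute $V_t$ satisfies $r-\langle u,x\rangle=O_{\mathbb P}(k^{-1/2})$. Moreover, $r\in[\alpha,\beta_+]$ if the algorithm has not stopped.

Fix $\delta>0$ and apply Lemma 2 conditionally on the past. For some $K'\ge1$, all large $d$, and every event $A$ determined by $\mathcal H_t$,

$$\mathbb P(A)\le2\delta+K'\,\mathbb E\big[\mathbb P_0(A\mid\mathcal H_{t-1})\big].$$

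If $\mathbb P_0(A)\to0$, then $\mathbb P_0(A\mid\mathcal H_{t-1})\to0$ in $\mathbb P_0$-probability, and hence in $\mathbb P$-probability. Thus $\limsup\mathbb P(A)\le2\delta$. Since $\delta$ is arbitrary, the induction is complete. As $T$ is fixed, (10) holds for all $s\le T$.

**Step 3: Summing the errors.** By contiguity, the conclusion of Lemma 3 holds under $\mathbb P$ for each $\Gamma=t\Delta$ with $t\le T$. Similarly, Assumption 2 gives

$$\|x-\widehat x_t\|^2=e(\gamma_t)+o_{\mathbb P}(1).$$

Under $\mathbb P$, the variable $U_t$ is independent of $x$ and of everything generated before it. Therefore the quantities

$$\Delta e(\gamma_t)-\int_{(t-1)\Delta}^{t\Delta}e(\gamma)\,d\gamma$$

are martingale differences. Since $0\le e\le4$, each has variance at most $4\Delta^2$. By Kolmogorov's maximal inequality, some partial sum exceeds $\omega k$ with probability at most $4T\Delta^2/(\omega k)^2\le\omega$.

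In each executed round, $r_t\ge\max\{0,\langle V_0,\bar u_t\rangle\}$. Also, $\|x-\widehat x_t\|^2\ge1-\langle x,\bar u_t\rangle_+^2$. By (10),

$$1-r_t^2\le\|x-\widehat x_t\|^2+o_{\mathbb P}(1).$$

Combining these facts, with probability at least $1-\omega-o(1)$, every executed round $t$ satisfies

$$\Delta\sum_{s=1}^t(1-r_s^2-\eta^2)\le(2+3\omega)k . \tag{11}$$

**Step 4: Counting measurements.** If the stopping condition were never met, the left side of (11) at $t=T$ would be at least $T\Delta b=4k$. This contradicts $\omega<1/2$. So the condition is met, and by (10) and Step 1 the output has correlation at least $\beta_+-o_{\mathbb P}(1)$.

By (3), a call to $\mathrm{Step}(u,r)$ uses at most

$$1+(1+\omega)^2C_\star\,\Delta(1-r^2-\eta^2)$$

measurements. There are at most two calls with $r_0$, and at most one with each later $r_s$, which is made only if $r_s<\beta_+$. By (11) and $\Delta\le\omega k$, the total including initialization is at most

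$$\omega k+(1+\omega)^2(2+5\omega)C_\star k+T+2 .$$

For sufficiently small $\omega\le\varepsilon$ and large $d$, this is below $(2+\varepsilon)C_\star k$. The operation counts follow from (4). ∎

## C Lower Bound Analysis for General Channels

### C.1 Proof of Lemma 4

We first show that, with probability $1-o(1)$,

$$\#\{j\ge2:\langle v,q_j\rangle\ge\tau\}\ge e^{\delta k}\qquad\text{for every unit vector }v. \tag{12}$$

The density of $\langle v,q_j\rangle$ at $s$ is at least $\frac12(1-s^2)^{p/2}$. Integrate it over $[\tau+1/p,\tau+2/p]$. Since $\log p\ll k\ll p$, this gives

$$\mathbb P\big(\langle v,q_j\rangle\ge\tau+1/p\big)\ge e^{-(1-3\delta)k-o(k)} .$$

The number of $j\ge2$ satisfying this inequality is binomial with mean at least $e^{2\delta k}$. By the Chernoff bound, it is below $e^{\delta k}$ with probability at most $\exp(-e^{2\delta k}/8)$. A union bound over a $1/p$-net of size $(3p)^p$ proves (12).

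Let $M'$ and $\widetilde M'$ be defined like $M$ and $\widetilde M$, with $q_1$ omitted. Call a grid point $\theta$ *safe* if $\langle\theta,q_1\rangle\le\tau\|\theta\|$. Under (12), at a safe point at least $e^{\delta k}$ codewords have weight no smaller than that of $q_1$. The weight of $q_1$ is then at most $e^{-\delta k}$, so

$$\|M(\theta)-M'(\theta)\|\le2e^{-\delta k}.$$

Uniform distributions on cubes of side $2h$ with these two centers are within total variation distance $\sqrt p\,e^{-\delta k}/h\le e^{-\delta k/4}$.

We may assume that the algorithm queries distinct grid points, so that each answer carries a fresh perturbation. Run it with $\widetilde M$ and with $\widetilde M'$, using the same data and random seed. While the two transcripts agree, couple the next answers maximally.

The second run is a function of $\mathcal D$ and of randomness independent of $(q_1,x,\mathcal D,\mathcal E)$. By (7), it makes an unsafe query with probability at most $o(1)+Q\psi$. The two runs therefore differ with probability at most $o(1)+Q\psi+Qe^{-\delta k/4}$. ∎

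The same proof allows exact projection queries. Under (12), if $\langle\theta,q_1\rangle<\tau\|\theta\|$, then removing $q_1$ does not change the codewords nearest to $\theta$.

### C.2 Proof of Theorem 2

We may take $m=\lfloor2C'k\rfloor$. By Lemma 1, there is $\rho\in[\alpha,\beta)$ with $C(\rho)>C'$. Put

$$\kappa=\sqrt{1-\rho^2-\eta^2},\qquad J'=\frac{\kappa^2J(\rho)}{1-\rho^2}=\frac1{C(\rho)} .$$

Choose $\vartheta,\delta>0$ with $C'(\sqrt{J'}+7\vartheta)^2<1-3\delta$.

**The prior.** Write $\mathbb R^d=\mathbb Ru\oplus\mathbb R^p\oplus\mathbb R^{d-1-p}$, where $p=\lfloor d/2\rfloor$ and $u$ is a known unit vector. Let $\mu$ be the law of

$$x=\rho u+\kappa q+\eta q' ,$$

where $q$ is a uniformly chosen codeword and $q'$ is an independent uniform unit vector in the last block. Assumptions 1 and 3 hold.

By (2), the denoiser splits over the three blocks. Only the middle block depends on the codebook. It equals $\kappa M(\kappa z^{\mathrm{mid}}/\sigma^2)$, where $z^{\mathrm{mid}}$ is the middle block of $z$. Define $D_\sigma$ by replacing $M$ with $\widetilde M$. Its accuracy follows from (6).

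**Change of measure.** Take $q=q_1$. Let $B,B'$ be the last two blocks of the sensing matrix, and put $W_i=\langle a_i,u\rangle$, $g=Bq_1$, and $g'=B'q'$. The channel inputs are $\rho W_i+\kappa g_i+\eta g_i'$.

Let $\mathcal E$ be the event that $\|g\|^2,\|g'\|^2\le2m$ and that the bound in Lemma 5(iii) holds for both blocks. Marginally, $g$ and $g'$ are standard Gaussian, so $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, both normalized Gram matrices are $I+o(1)$ in operator norm. By Lemma 5(i), the conditional density of $(g,g')$ on this event is at most $e^{o(m)}$ times the standard Gaussian density. Hence every event $A$ determined by $(\mathcal D,g,g')$ satisfies

$$\mathbb P(\mathcal E\cap A)\le e^{o(m)}\,\mathbb P_1(A), \tag{13}$$

where under $\mathbb P_1$ the vector $(g,g')$ is standard Gaussian and independent of the sensing matrix.

**Correlation available from the data.** Under $\mathbb P_1$, the variables $W_i$, $G_i=(\kappa g_i+\eta g_i')/\sqrt{1-\rho^2}$, and $y_i$ follow the scalar experiment. The difference $g_i-\kappa G_i/\sqrt{1-\rho^2}$ is centered and independent of them. Thus $\mathbb E_1[g_i\mid\mathcal D]$ has second moment $J'$.

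Choose $L$ with $\mathbb E_1[g_i^2\mathbf 1\{|g_i|>L\}]\le\vartheta^2$. Put $g_i^L=g_i\mathbf 1\{|g_i|\le L\}$ and $\bar g_i=\mathbb E_1[g_i^L\mid\mathcal D]$. The $\bar g_i$ are i.i.d. and bounded, with root mean square at most $\sqrt{J'}+\vartheta$.

For any unit vector $w=w(\mathcal D)$, each of the following holds with $\mathbb P_1$-probability $1-e^{-\Omega(m)}$:

$$\|g-g^L\|\le2\vartheta\sqrt m,\qquad\|\bar g\|\le(\sqrt{J'}+2\vartheta)\sqrt m,\qquad|\langle w,g^L-\bar g\rangle|\le\vartheta\sqrt m .$$

The first follows from Bernstein's inequality and the second from Hoeffding's. The third is Hoeffding's inequality conditional on $\mathcal D$, given which the $g_i$ are independent. Together they give $|\langle w,g\rangle|\le(\sqrt{J'}+5\vartheta)\sqrt m$.

Now apply (13), and apply Lemma 5(ii) with $s=\vartheta\sqrt{m/p}$. For every $v(\mathcal D)$ in the unit ball, outside a subset of $\mathcal E$ of probability $e^{-\Omega(k)}$, we have on $\mathcal E$

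$$|\langle v,q_1\rangle|\le(\sqrt{J'}+7\vartheta)\sqrt{m/p}<\tau .$$

This is (7) with $\psi=e^{-\Omega(k)}$.

**Conclusion.** For small $c$, Lemma 4 lets us replace $\widehat x$ by a randomized function of $\mathcal D$. By Lemma 5(ii), its inner products with $q_1$ and $q'$ are $O_{\mathbb P}(\sqrt{m/d})$. Hence $|\langle\widehat x,x\rangle|\le\rho+o_{\mathbb P}(1)$.

Since $\rho<\beta$, the success probability averaged over codebooks and perturbations tends to zero. For each $d$, fix a realization whose success probability is at most this average. ∎

## D Threshold Analysis for the Phase Retrieval Setting

### D.1 Proof of Theorem 3

Use the codebook prior with $p=d$ and $\delta=1/6$, so that $x=q_1$ and $\tau=\sqrt{k/d}\to0$. It suffices to prove (7) with $\psi=e^{-\Omega(k^2/d)}$ in cases (a) and (b), and with $\psi=e^{-\Omega(k/\log d)}$ in case (c). Indeed, Lemma 4 then removes the oracle, and (7) applied to the output gives $|\langle\widehat x,x\rangle|<\tau$ with probability $1-o(1)$. Averaging yields a fixed instance.

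**Cases (a) and (b).** Let $\nu$ be the posterior of the uniform unit vector $x$ given $\mathcal D$. For $s\in(0,1)$, put $R_s=\{(x,x'):\langle x,x'\rangle>s\}$. We first bound $\mathbb E\,\nu^{\otimes2}(R_s)$.

Suppose that the output alphabet is finite. Let $\mathbb E_\varnothing$ denote expectation when the labels are i.i.d. with their marginal law $\mathsf P(y)$ and independent of the sensing vectors. Define

$$\Lambda_x=\prod_i\frac{\mathsf P(y_i\mid\langle a_i,x\rangle)}{\mathsf P(y_i)},\qquad Z=\int\Lambda_x\,dx ,$$

where $dx$ is the uniform probability measure. The function $\mathsf P(y\mid\cdot)/\mathsf P(y)$ has Hermite expansion $\sum_j\zeta_j(y)H_j$. Therefore, with $r=\langle x,x'\rangle$,

$$\mathbb E_\varnothing\Lambda_x\Lambda_{x'}=F(r)^m,\qquad F(r)=\sum_{j\ge0}\lambda_j^2r^j\ge0 .$$

Since $\lambda_0=1$, $\lambda_1=0$, and $\lambda_j\le1$,

$$F(r)\le1+\frac{r^2}{1-|r|}=\frac{1+|r|^3}{1-r^2}\le(1-r^2)^{-2}.$$

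For an even channel the odd coefficients vanish, so $F(r)\le(1-r^2)^{-1}$. In both cases, $F(r)^m\le(1-r^2)^{-(1-\varepsilon)d/2}$.

The overlap of two independent uniform vectors has density at most $\sqrt d\,(1-r^2)^{(d-3)/2}$. Hence, for large $d$,

$$\mathbb E_\varnothing\iint_{R_s}\Lambda_x\Lambda_{x'}\,dx\,dx'\le\sqrt d\,e^{-\varepsilon ds^2/4}=:b_s .$$

The true law of the data has density $Z$, and $\nu(dx)=\Lambda_x\,dx/Z$. Splitting according to whether $Z<\sqrt{b_s}$ gives

$$\mathbb E\,\nu^{\otimes2}(R_s)\le\sqrt{b_s}+b_s/\sqrt{b_s}=2\sqrt{b_s}. \tag{14}$$

For a general alphabet, take increasing finite partitions that generate its $\sigma$-field. Coarsening preserves both evenness and the condition $J(0)=0$. By martingale convergence, the coarsened posteriors converge weakly to $\nu$ almost surely. Since $R_s$ is open, (14) passes to the limit by the portmanteau theorem and Fatou's lemma.

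Now let $\varpi=\nu\{x:\langle v(\mathcal D),x\rangle\ge\tau\}$. Conditioned on this cap, $\nu$ has a mean of norm at least $\tau$. Two independent draws from the conditioned law thus have expected overlap at least $\tau^2$. Their overlap exceeds $\tau^2/2$ with probability at least $\tau^2/2$, so

$$\varpi^2\,\tau^2/2\le\nu^{\otimes2}(R_{\tau^2/2}).$$

By (14) and Jensen's inequality,

$$\mathbb E\varpi\le2\tau^{-1}d^{1/8}e^{-\varepsilon k^2/(64d)} .$$

Apply this to $v$ and $-v$. Since $k^2\gg d\log d$, we obtain (7) with $\psi=e^{-\Omega(k^2/d)}$.

**Case (c).** We may take $m=\lfloor cd/\log^2d\rfloor$. Let $B$ be the sensing matrix, and put $g=Bx$, $\Sigma=BB^\top/d$, and $\mathsf Y=\mathrm{diag}(|g_i|)$. An even channel can be simulated from the magnitudes, so we may take $\mathcal D=(B,\mathsf Y)$.

Let $\mathcal E$ be the event that $\max_ig_i^2\le4\log d$ and $\|\Sigma-I\|\le4\sqrt{m/d}$. It is determined by $\mathcal D$ and has probability $1-o(1)$.

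By Lemma 5(ii), $\langle v,x\rangle=\langle\bar v,g\rangle+R$. Here $\|\bar v\|^2\le2/d$ on $\mathcal E$, and $\mathbb P(|R|\ge\tau/2)\le2e^{-k/16}$. By Lemma 5(i), at the cost of a constant factor we may bound the first term assuming that $g\sim\mathcal N(0,\Sigma)$ given $B$.

In that model, given $\mathcal D$, the sign vector $\mathsf s$ of $g$ has law proportional to $\exp(\mathsf s^\top K\mathsf s/2)$, where $K=\mathsf Y(I-\Sigma^{-1})\mathsf Y$. On $\mathcal E$, for small $c$,

$$\|K\|\le4\log d\cdot8\sqrt{m/d}\le32\sqrt c<\tfrac14 .$$

We have $\langle\bar v,g\rangle=\langle\mathsf Y\bar v,\mathsf s\rangle$ and $\|\mathsf Y\bar v\|^2\le8(\log d)/d$. By Lemma 6, the conditional probability that $|\langle\bar v,g\rangle|\ge\tau/2$ is at most $2e^{-k/(128\log d)}$. This proves (7) with $\psi=e^{-\Omega(k/\log d)}$. ∎

### D.2 Proof of Theorem 4

We use the real-valued spectral theorem of [17] in the following form. Consider the channel $\widetilde Y=S^2+\mathcal N(0,\vartheta^2)$ with $\vartheta>0$, and suppose that

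$$\lim\frac{m_1}d>\frac1{\mathbb E\big(\mathbb E[S^2-1\mid\widetilde Y]\big)^2}.$$

Then there are a scalar function $\mathcal T$ and a constant $\alpha_0>0$ such that the leading unit eigenvector $v$ of $\sum_{i\le m_1}\mathcal T(\widetilde y_i)a_ia_i^\top$ satisfies $|\langle v,x\rangle|\ge\alpha_0$ with probability $1-o(1)$. By rotation invariance, this holds for any law of $x$ on the sphere.

We can simulate $\widetilde Y$ from $|S|$. The denominator above is at least $2-\vartheta^2$, because $\mathrm{Var}(S^2)=2$ and $\widetilde Y$ estimates $S^2$ with mean squared error $\vartheta^2$. For small $\vartheta$, we may therefore take $m_1=\lfloor(1+\varepsilon/2)d/2\rfloor$.

Fix $\beta'\in(\beta,\sqrt{1-\eta^2})$, and decrease $\alpha_0$ if necessary so that $\alpha_0<\beta'$. By (8), the constant $C_\star$ for the interval $[\alpha_0,\beta']$ is finite. Run Algorithm 1 with target $\beta'$ from both $v$ and $-v$, on the same $O(k)$ fresh measurements.

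The warm start $\mathrm{sign}(\langle v,x\rangle)\,v$ satisfies Assumption 3. By Theorem 1, one of the two outputs has correlation at least $\beta'$ with probability at least $1-\varepsilon-o(1)$.

For each output $u'$, use $k$ further measurements to average $\frac12(y_i^2-1)(\langle a_i,u'\rangle^2-1)$. This average equals $\langle u',x\rangle^2+o_{\mathbb P}(1)$. Return the output with the larger average. Since $k=o(d)$, the total number of measurements is at most $(1+\varepsilon)d/2$ for large $d$. ∎

## E Auxiliaries

**Proof of Lemma 1.** Let $\mathrm{mmse}(\rho)=\mathbb E\,\mathrm{Var}(S\mid Y,W)$, so that $J(\rho)=1-\mathrm{mmse}(\rho)/(1-\rho^2)$. Replacing the estimand $S$ by its truncation $S^L$ changes $\sqrt{\mathrm{mmse}}$ by at most $\|S-S^L\|_{L^2}$, uniformly in $\rho$.

For $S^L$, estimators may be restricted to $[-L,L]$. Its minimum mean squared error is therefore Lipschitz, in total variation, as a function of the law of $(S,W,Y)$. That law is continuous in $\rho$. Hence $\mathrm{mmse}$ is a uniform limit of continuous functions. ∎

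**Lemma 5 (Measurements of a uniform vector).** Let $q$ be uniform on the unit sphere of $\mathbb R^p$, and let $B\in\mathbb R^{m\times p}$ be an independent standard Gaussian matrix, with $m\to\infty$ and $m/p\to0$. Put $g=Bq$ and $\Sigma=BB^\top/p$. Suppose that $\mathcal D$ contains $B$ and is conditionally independent of $q$ given $(B,g)$. Then, for large $p$:

- **(i)** Given $B$, the density of $g$ is at most an absolute constant times that of $\mathcal N(0,\Sigma)$.
- **(ii)** For $v=v(\mathcal D)$ in the unit ball, $\langle v,q\rangle=\langle\bar v,g\rangle+R$. Here $\bar v$ is a function of $\mathcal D$ with $\|\bar v\|^2\le\|\Sigma^{-1}\|/p$, and $\mathbb P(|R|\ge s)\le2e^{-ps^2/4}$.
- **(iii)** $\|\Sigma-I\|\le4\sqrt{m/p}$ with probability $1-o(1)$.

*Proof.* (i) Given $B$, the vector $\Sigma^{-1/2}g$ has the law of the first $m$ coordinates of a standard Gaussian in $\mathbb R^p$ conditioned to have squared norm $p$. Its density at $z$ relative to $\mathcal N(0,I_m)$ is $\mathsf f_{p-m}(p-\|z\|^2)/\mathsf f_p(p)$, where $\mathsf f_j$ is the $\chi^2_j$ density. Stirling's formula gives $\sup\mathsf f_{p-m}\asymp p^{-1/2}\asymp\mathsf f_p(p)$.

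(ii) Take $\bar v=(BB^\top)^{-1}Bv$. Then $R$ is the inner product of $v$ with the component of $q$ in $\ker B$. Given $(\mathcal D,g)$, that component is uniform on a sphere of radius at most one in dimension $p-m\ge p/2$. The standard spherical cap bound gives the tail estimate.

(iii) By the standard Gaussian bound on extreme singular values, all singular values of $B$ lie within $\frac32\sqrt m$ of $\sqrt p$ with probability at least $1-2e^{-m/8}$. ∎

**Lemma 6 (Weakly interacting signs).** Let $K$ be symmetric with $\|K\|<1/4$, and let $\mathsf s\in\{\pm1\}^m$ have law proportional to $\exp(\mathsf s^\top K\mathsf s/2)$. Then, for every $w\ne0$ and $t>0$,

$$\mathbb P\big(|\langle w,\mathsf s\rangle|\ge t\big)\le2e^{-t^2/(4\|w\|^2)} .$$

*Proof.* Replacing $K$ by $K_+=K+I/4$ leaves the law unchanged, and $0\prec K_+\prec I/2$. Tilt the law by $e^{\langle\theta,\mathsf s\rangle}$ for an arbitrary $\theta$.

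By the Gaussian moment generating function, the tilted law is a mixture of product measures with means $\tanh(\phi_i+\theta_i)$. The mixing variable $\phi$ has density proportional to

$$e^{-\phi^\top K_+^{-1}\phi/2}\prod_i\cosh(\phi_i+\theta_i),$$

which is $1$-strongly log-concave. The law of total variance and the Poincaré inequality for this density give $\mathrm{Var}\langle w,\mathsf s\rangle\le2\|w\|^2$ under every tilt.

The untilted law has mean zero by symmetry. Integrating the variance bound twice gives $\log\mathbb Ee^{\lambda\langle w,\mathsf s\rangle}\le\lambda^2\|w\|^2$ for all $\lambda$. The Chernoff bound completes the proof. ∎
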